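# Coordinated Multi-Robot Trajectory Tracking over Lossy Communication: A Cosine Law for Local Error Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a team of robots can correct a small tracking error when each robot may miss any packet of a sampled broadcast, and no loss pattern is allowed to amplify the error. We consider square kinematic systems with a known model and no disturbances, whose robots learn about the configuration only through acknowledged packets. The answer depends on the smallest angle $\theta$ between the motions that two complementary subteams can produce. After $k$ communication rounds, no deterministic controller guarantees a contraction factor below $\cos((k+\frac12)\theta)$, even if no packet is actually lost. We construct a controller that attains $\cos((k-\ell)\theta)$, where $\ell=O(\ln(4/\theta))$ and both arguments are clipped to $[0,\pi/2]$. The bounds hold for any number of robots, nonlinear kinematics and moving references, with the error measured against that of the feedforward alone. For hovering or translating teams, cancelling an error monotonically therefore takes $\pi/(2\theta)+O(\ln(4/\theta))$ rounds, each lasting one sampling time plus the latency. For the linearized model without latency, fixed gains that preserve monotonicity need at least order $\theta^{-2}$ rounds to halve the error, while a memoryless nonlinear law achieves order $\theta^{-1}$ for a fixed team size.

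## 1 Introduction

Robots that carry a common load must keep it away from singular configurations. Rossi et al. [1], building on [2], obtain this guarantee under sampled communication by requiring that the tracking error never exceed its value at the last sample. Their controller, called SIKM, combines a stored feedforward with a correction computed from a broadcast measurement. They bound the gains and sampling times for which it contracts the error, and they leave packet loss and latency as open problems. The redundant case is treated in [3], also over a reliable channel.

Packet loss changes the nature of the problem, because a broadcast may reach only part of the team. A correction that is harmless when all robots apply it can throw the load far off course when only some do. A robot that receives a packet cannot tell which of the two is happening.

Control over lossy links is usually studied in the mean-square sense [4], including the case of separate links to the actuators [5]. Such criteria allow rare large excursions. Worst-case guarantees have been obtained with buffered input sequences [6], promises between agents [7], and safe open-loop horizons [8]. These works analyze particular designs. To our knowledge, the best contraction compatible with safety under arbitrary losses has not been determined.

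Several of our tools come from other fields. The indistinguishability argument of Section 4 is that of the coordinated attack problem [9], whose quantitative forms include [10]. Splitting an update into stages, so that every mixture of two consecutive stages is safe, is used for congestion-free network updates in [11]. Our planar estimate has the same geometry as the optimality of Grover's search [12]. The main new step is to show that this two-dimensional obstruction is essentially the only one, for every number of robots and even without any safety margin.

### 1.1 Preview of Key Results

Let $\theta$ be the angle described in the abstract, and let $\chi=\cot(\theta/2)$. All results concern small errors and the controllers of Section 3, in which robots receive no information other than packets.

- **A limit for every controller.** If no loss pattern may amplify the error, the contraction after $k$ loss-free rounds is at best $\cos((k+\frac12)\theta)$, until this reaches zero (Theorem 1). Memory, coding and buffered plans do not help.
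- **A matching controller.** A staged controller attains this limit up to $O(\ln 2\chi)$ additional rounds, with a constant independent of the system (Theorem 2). It is safe under arbitrary losses and delays. Both theorems also cover any prescribed overshoot.
- **The cost of monotonicity.** For hovering or translating teams, cancelling an error under the monotonicity requirement of [1] takes $\frac{\pi}{4}\chi+O(\ln 2\chi)$ rounds (Corollary 1). Latency is paid in every round.
- **Robots without buffers.** In the linearized model without latency, monotone fixed-gain laws need at least $\chi^2/32$ rounds to halve the error. A memoryless nonlinear law needs $O(N^7\chi)$ for $N$ robots (Propositions 3 and 4).

### 1.2 Paper Outline

Section 2 introduces the kinematics and the angle $\theta$. Section 3 describes the channel and the admissible controllers. We prove the limitation in Section 4 and attain it in Section 5. Section 6 treats memoryless controllers, and Section 7 concludes. Auxiliary facts are collected in Appendix A.

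## 2 System Model and Problem Formulation

### 2.1 Kinematics of Multi-Robot Systems

We use the model of [1]. There are $N\ge2$ robots attached to a pivot $V$, such as a load. The configuration is $q=(q_1,\dots,q_N,q_V)\in\mathbb R^n$, and
$$p_i=h^{(i)}(q_i,q_V)\in\mathbb R^{n_i},\qquad \dot p_i=u_i .$$
The system is square: $\sum_i n_i=n$, with $n_i\ge1$. We write $p=h(q)$ and $A_q=\partial h/\partial q$. The reference is $q^r(t)$, the error is $e=q-q^r$, and $A(t)=A_{q^r(t)}$. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The reference is continuously differentiable and stays in a compact set $\mathcal Q$. The map $h$ is $C^3$ near $\mathcal Q$, and $A_q$ is invertible on $\mathcal Q$.

Define the position offset and the linearized error,
$$y=p-h(q^r),\qquad x=A(t)^{-1}y .$$
With the feedforward $u^{\rm ff}=A(t)\dot q^r$ of [1], we have
$$\dot y_i=u_i-u_i^{\rm ff},\qquad x=e+O(\|e\|^2), \tag{1}$$
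uniformly in $t$. The first equation is exact, so each offset depends only on the input of its own robot.

The *free error* $e^f(t)$ is the error under $u=u^{\rm ff}$, that is, with $y$ constant. For small $e(0)$, its norm stays within constant factors of $\|e(0)\|$.

We call the reference *steady* if $h(q^r(t)+e)-h(q^r(t))$ does not depend on $t$. Examples are hovering and translating the whole team with any velocity profile. In this case $A(t)$ is constant and $e^f(t)=e(0)$.

### 2.2 The Coordination Angle

Fix $t$. Let $\mathcal X_i$ be the image under $A(t)^{-1}$ of the $i$th coordinate block. It consists of the configuration velocities that robot $i$ produces while the others stand still. Then $\mathbb R^n=\mathcal X_1\oplus\dots\oplus\mathcal X_N$, but the sum is generally not orthogonal.

For a subteam $S\subseteq\{1,\dots,N\}$, let $\mathcal X_S=\bigoplus_{i\in S}\mathcal X_i$. Let $\Pi_S$ be the projection onto $\mathcal X_S$ along $\mathcal X_{S^c}$, and put $\Sigma_S=2\Pi_S-I$. We write $\Pi_i=\Pi_{\{i\}}$, and $P_i$ for the *orthogonal* projection onto $\mathcal X_i$.

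**Definition 1.** The *coordination angle* $\theta(t)\in(0,\pi/2]$ is given by
$$\cos\theta=\max\{\langle a,b\rangle:\ a\in\mathcal X_S,\ b\in\mathcal X_{S^c},\ \|a\|=\|b\|=1\},$$
where $S$ also ranges over the nonempty proper subteams. We set $\chi=\cot(\theta/2)\ge1$.

We fix maximizers $S_*,a,b$ and call $x_*=(a-b)/\|a-b\|$ the *critical direction*. When $\theta$ is small, moving along $x_*$ requires two large motions that nearly cancel.

By Lemma A.1, $\chi=\max_S\|\Sigma_S\|$. Hence $\chi(t)$ is bounded and locally Lipschitz, and it is at most the condition number of $A(t)$.

**Example.** Two robots move on vertical lines and hold a point load by one cable each, in a vertical plane. If one robot stands still, the load moves perpendicularly to that robot's cable. Thus $\theta$ is the acute angle between the cables, and it is small when the cables are long.

## 3 Control Architectures

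**Channel.** The pivot broadcasts a packet at each time $lT$, $l=0,1,\dots$. A *pattern* assigns to every packet and every robot a delay in $[0,\infty]$, where $\infty$ means loss. In the *nominal pattern* all delays equal $DT$, for a fixed integer $D\ge0$. A *round* lasts
$$R=(D+1)T .$$

**Controllers.** All parties know $h$, $q^r$ and the time. A controller is any deterministic rule of the following form.

- The packet sent at $lT$ is an arbitrary function of the configuration on $[0,lT]$ and of the deliveries that occurred before $lT$.
- The input $u_i(t)$ is determined by $t$ and by the packets that robot $i$ has received up to $t$, with their arrival times. It is measurable and locally bounded in $t$.

This class contains the centralized architecture of [1]. It also contains distributed laws that, like SIKM, use a local sample $q_i(lT)$ together with the packet of time $lT$, since that sample could have been included in the packet. It excludes feedback from local measurements more recent than the robot's last packet, and in particular independent feedback from absolute position.

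**Definition 2.** Let $M\ge1$. A controller is *$M$-safe* if there is $d>0$ such that, for all $\|e(0)\|\le d$ and every pattern,
$$\|e(t)\|\le M\|e^f(t)\|,\qquad t\ge0 .$$
It is *monotone* if, for all such initial errors and patterns,
$$\|e(lT+\tau)\|\le\|e(lT)\|,\qquad l\ge0,\ \tau\in[0,T].$$
Its *contraction factor* after $k$ rounds is
$$\rho_k=\sup_{0<\|e(0)\|\le d}\frac{\|e(kR)\|}{\|e^f(kR)\|}\quad\text{under the nominal pattern.}$$

Monotonicity is the first condition in the definition of $\rho$-monotonic contractiveness in [1], now imposed for all patterns. For steady references it implies $1$-safety.

The free error is the natural benchmark. A robot that has received nothing acts independently of $e(0)$. Taking $e(0)=0$ in either requirement shows that it must apply $u_i^{\rm ff}$. A total blackout therefore produces exactly $e^f$.

Throughout, $\psi_M=\arccos(1/M)$. The function $\cos_+$ equals the cosine on $[0,\pi/2]$, equals $1$ to the left of this interval, and equals $0$ to its right.

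## 4 Limitations under Packet Loss

In this section we prove the negative result. It rests on the following geometric notion.

**Definition 3.** The *mixtures* of a pair $(x,x')$ are the points $x+\Pi_S(x'-x)$, for all subteams $S$. A sequence $x_0,x_1,\dots$ is a *chain* if all mixtures of consecutive points lie in the closed unit ball.

**Proposition 1.** Let $\psi\in[0,\pi/2]$. Every chain with $x_0=(\cos\psi)\,x_*$ satisfies
$$\|x_k\|\ge\cos_+\!\big(\psi+(k+\tfrac12)\theta\big).$$

*Proof.* Let $Q$ be the orthogonal projection onto $\operatorname{span}(a,b)$. For $\|z\|\le1$, write $Qz=\alpha a-\beta b$. Then
$$(\beta-\alpha\cos\theta)^2+\alpha^2\sin^2\theta=\|Qz\|^2\le1,$$
and the same holds with $\alpha,\beta$ exchanged. We may thus write $\alpha\sin\theta=\cos\phi$ and $\beta\sin\theta=\cos\phi'$, with $\phi,\phi'\in[0,\pi]$. The inequality becomes
$$|\cos\phi'-\cos\phi\cos\theta|\le\sin\phi\sin\theta .$$
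It gives $\cos\phi'\ge\cos(\phi+\theta)$, hence $\phi'\le\phi+\theta$. By symmetry,
$$|\phi-\phi'|\le\theta. \tag{2}$$

Let $\alpha_j,\beta_j,\phi_j,\phi_j'$ be these quantities for $x_j$. By Lemma A.1(iii), the mixtures of $(x_j,x_{j+1})$ for $S_*$ and $S_*^c$ have coordinates $(\alpha_{j+1},\beta_j)$ and $(\alpha_j,\beta_{j+1})$. Applying (2) to both yields
$$\max(\phi_{j+1},\phi'_{j+1})\le\max(\phi_j,\phi'_j)+\theta .$$
Initially, $\cos\phi_0=\cos\phi_0'=\cos\psi\cos(\theta/2)\ge\cos(\psi+\theta/2)$. So $\phi_k$ and $\phi_k'$ are at most $\bar\phi=\psi+(k+\frac12)\theta$. If $\bar\phi\le\pi/2$, then
$$\|x_k\|\ge\langle x_*,x_k\rangle=(\alpha_k+\beta_k)\sin\frac\theta2\ge\frac{\cos\bar\phi}{\cos(\theta/2)}\ge\cos\bar\phi .$$
Otherwise there is nothing to prove. ∎

**Theorem 1.** Under Assumption 1, every $M$-safe controller satisfies, for every $k\ge1$,
$$\rho_k\ge M\cos_+\!\big(\psi_M+(k+\tfrac12)\theta\big),\qquad\theta=\theta(kR).$$

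Intuitively, each robot always has a plan for the event that it never hears from the pivot again. One round may update the plans of some robots only, so successive plans must form a chain.

*Proof.* Call *block $j$* the $D+1$ packets sent at $jR,\dots,jR+DT$. Define the pattern $\omega_{j,S}$ as follows:

- blocks $0,\dots,j-1$ reach all robots, with delay $DT$;
- block $j$ reaches exactly the robots in $S$, with delay $DT$;
- all later packets are lost.

Put $\omega_j=\omega_{j,\emptyset}$, so that $\omega_{j,\{1,\dots,N\}}=\omega_{j+1}$.

Fix $e(0)$. No packet of block $j$ arrives before the last one is sent. Hence the contents of blocks $0,\dots,j$ under $\omega_{j,S}$ do not depend on $S$. Under this pattern, a robot in $S$ receives exactly what it receives under $\omega_{j+1}$, and any other robot receives exactly what it receives under $\omega_j$.

Let $z_j$ be the value of $x(kR)$ under $\omega_j$. By (1), its value under $\omega_{j,S}$ is
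$$z_j+\Pi_S(z_{j+1}-z_j), \tag{3}$$
with the projections taken at time $kR$. The pattern $\omega_0$ is a blackout, so $z_0=A(kR)^{-1}y(0)$. The pattern $\omega_k$ produces the nominal motion up to time $kR$.

Now choose the small initial error for which $y(0)=\delta A(kR)x_*/M$, and let $\delta\downarrow0$. Then $\|e^f(kR)\|=\delta/M+O(\delta^2)$. By safety and (1), all points (3) have norm at most $\delta+O(\delta^2)$. Moreover, $\|z_k\|\le\rho_k\delta/M+O(\delta^2)$.

Along a subsequence, $(z_0,\dots,z_k)/\delta$ converges to a chain. It starts at $(\cos\psi_M)x_*$ and ends at a point of norm at most $\rho_k/M$. Proposition 1 gives the claim. ∎

**Remark 1 (Loss models).** The proof involves only finitely many packets. If losses are independent, with any probability in $(0,1)$, each pattern used has positive probability over that horizon. The bound therefore applies to almost-sure safety, however rare losses are. It does rely on outages that affect part of the team and may last as long as the maneuver. If all robots always lose the same packets, one round cancels the error. If outages are known to be short, or a small risk is acceptable, the pivot can simply repeat one plan before it is executed.

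## 5 Safety and Convergence Rate of a Staged Controller

Proposition 1 uses only one split of the team and one plane. A controller must cope with all $2^N$ subteams and all initial errors. We show that this costs only logarithmically many additional rounds.

### 5.1 Construction of Short Chains

Moving straight toward the origin is inefficient near the unit sphere, because a subteam may increase the norm to first order. However, whenever this effect is strong, there is also a steep direction along which every subteam descends. Combining the two directions makes the gain compensate for the loss.

**Proposition 2.** There is an absolute constant $C_0$ with the following property. Let $\|x_0\|=\cos\psi_0$, with $\psi_0\in[0,\pi/2]$ and $\sin^2\psi_0\ge1/(8\chi^4)$. Then there is a chain from $x_0$ such that, for all $k\ge0$,
$$\|x_k\|\le\cos_+\!\big(\psi_0+(k-C_0\ln2\chi)\,\theta\big).$$

*Proof.* Define $\|z\|_\Sigma=\max_S\|\Sigma_Sz\|$. The operators $\Sigma_S$ form a group, so each of them preserves this norm, and $\Pi_S=(I+\Sigma_S)/2$ does not increase it. Also $\|z\|\le\|z\|_\Sigma\le\chi\|z\|$.

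Let the current point $x\ne0$ have norm $r=\cos\psi$, and put $s=\sin\psi>0$. Let
$$f=\max\{\langle x,z\rangle:\|z\|_\Sigma\le1\},$$
and let $w$ be a maximizer. Then $r/\chi\le f\le r$. Since $w-2\Pi_Sw$ is also feasible,
$$\langle x,\Pi_Sw\rangle\ge0\quad\text{for all }S. \tag{4}$$
We describe three moves $x\mapsto x^+$ whose mixtures lie in the unit ball. Write $r_+=\|x^+\|$.

*Radial move.* Let $x^+=(1-\eta)x$, with $\eta=\min\{1,2(1-r)/(\chi r)\}$. The mixtures are $(1-\frac\eta2)x-\frac\eta2\Sigma_Sx$. Their norms are at most $r+\eta\chi r/2\le1$, and
$$r_+=\max\{0,\ r-2(1-r)/\chi\}. \tag{5}$$

*Descent move.* Let $x^+=x-\lambda w$, with $\lambda=\min\{f,s\}$. By (4), the mixtures have squared norm at most $r^2+\lambda^2\le1$. Furthermore,
$$r^2-r_+^2\ge2\lambda f-\lambda^2\ge\min\{f^2,s^2\}. \tag{6}$$

*Combined move,* available when $2f\le s$. Let
$$x^+=(1-\eta)(x-fw),\qquad \eta=\min\{1,\ 2(s-2f)/(\chi r)\}.$$
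The mixtures are $(1-\frac\eta2)x-z_S$, where $z_S=\frac\eta2\Sigma_Sx+(1-\eta)f\,\Pi_Sw$. We have $\|z_S\|_\Sigma\le(s-2f)+f=s-f$. By the definition of $f$, their squared norms are at most
$$r^2+2f(s-f)+(s-f)^2=1-f^2 .$$
Write $f=r\sin\zeta$ with $\zeta\in[0,\pi/2]$. Since $\|x-fw\|^2\le r^2-f^2$,
$$r_+\le(1-\eta)\,r\cos\zeta\le\Big|r-\frac{2s}\chi\Big|\cos\zeta+\frac4\chi\sin\zeta .$$
The Cauchy–Schwarz inequality gives $r_+^2\le(r-2s/\chi)^2+16/\chi^2$. Thus
$$r^2-r_+^2\ge\frac{4rs}{\chi}-\frac{20}{\chi^2}. \tag{7}$$

We now assemble the chain, which stays at the origin once it gets there. Every move used below increases $\psi$. Define the *deficit* of a move that increases $\psi$ by $\Delta$ as $\max\{0,1-\Delta/\theta\}\le1$. It suffices to bound the total deficit before arrival at the origin by $C_0\ln2\chi$.

If $\chi\le200$, use radial moves only. By (5), each of them either reaches the origin or multiplies $1-r$ by at least $1.01$. Initially $1-r\ge1/(16\chi^4)$, so the number of moves is bounded by an absolute constant. For $\chi>200$ we distinguish three ranges.

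1. *$\psi<40/\chi$.* Use descent moves. Here $f^2\ge r^2/\chi^2\ge1/(2\chi^2)$. By (6), each move at least doubles $s^2$ or adds at least $1/(2\chi^2)$ to it. In this range $1/(8\chi^4)\le s^2<1600/\chi^2$, so there are $O(\ln\chi)$ such moves.

2. *$\mu:=\min\{\psi,\frac\pi2-\psi\}\ge40/\chi$.* Use the combined move if $2f\le s$, and the descent move otherwise. In the latter case (6) and $s\ge16/\chi$ give $r^2-r_+^2\ge s^2/4\ge4rs/\chi$. So (7) holds in both cases. Its right side is positive, because $2rs=\sin2\psi\ge\mu$. On the other hand,
$$r^2-r_+^2=\sin^2(\psi+\Delta)-\sin^2\psi\le\Delta\sin2\psi+\Delta^2 .$$
Either $\Delta\ge2/\chi$, or we may insert $\Delta^2\le4/\chi^2$ and use (7). In both cases
$$\Delta\ge\frac2\chi\Big(1-\frac{12}{\chi\mu}\Big)\ge\frac1\chi .$$
Since $2/\chi=2\tan(\theta/2)\ge\theta$, the deficit is at most $12/(\chi\mu)$. On each side of $\psi=\pi/4$, the successive values of $\chi\mu$ lie in $[40,\chi]$ and are at least $1$ apart. The total deficit in this range is therefore at most $24\ln\chi$.

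3. *$\psi>\frac\pi2-40/\chi$.* Use radial moves. Here $r<40/\chi<1/5$, so by (5) at most $25$ moves reach the origin.

Adding the three contributions proves the claim. ∎

### 5.2 The Staged Controller

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Under Assumption 1, for every $M\ge1$ there is an $M$-safe controller satisfying, for every $k\ge1$,
$$\rho_k\le M\cos_+\!\big(\psi_M+(k-C\ln2\chi)\,\theta\big),$$
where $\theta$ and $\chi$ are evaluated at time $kR$. It cancels the error in finite time under every pattern in which each robot receives infinitely many packets.

*Proof.* Let $\varepsilon=1/(32\sup_t\chi^4)$, and let $E_t(x)$ be the squared error norm expressed in the coordinate $x$. By Lemma A.2, on a ball $\|x\|<r_0$ independent of $t$,
$$2(1-\varepsilon)I\preceq\nabla^2E_t\preceq2(1+\varepsilon)I,\qquad(1-\varepsilon)\|x\|^2\le E_t(x)\le(1+\varepsilon)\|x\|^2. \tag{8}$$
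All points constructed below are $O(\|e(0)\|)$, uniformly in $t$. We choose $d$ so that they lie in this ball. If $e(0)=0$, the robots apply the feedforward only. Otherwise, put
$$x_0(t)=A(t)^{-1}y(0),\qquad L(t)=M\|e^f(t)\|=M\sqrt{E_t(x_0(t))}.$$
We construct locally Lipschitz *plans* $x_1(t),x_2(t),\dots$ such that, for all $t$, $j\ge0$ and $S$,
$$E_t\big(x_j+\Pi_S(x_{j+1}-x_j)\big)\le L^2, \tag{9}$$
$$\sqrt{E_t(x_j)}\le L\cos_+\!\big(\psi_M+(j-1-C_0\ln2\chi)\,\theta\big). \tag{10}$$

*1) First plan.* We use a simultaneous projection step of Cimmino type [13]. Let $g=\frac12\nabla E_t(x_0)$ and
$$x_1=x_0-\frac1{2\chi^2}\sum_iP_ig .$$
This is locally Lipschitz in $t$. By (8), $E_t(x_0-z)\le E_t(x_0)-2\langle g,z\rangle+2\|z\|^2$. By Lemma A.1(ii), $\|\sum_{i\in S}P_ig\|^2\le\chi^2\sum_{i\in S}\|P_ig\|^2$. Hence
$$E_t\big(x_0+\Pi_S(x_1-x_0)\big)\le E_t(x_0)-\frac1{2\chi^2}\sum_{i\in S}\|P_ig\|^2 .$$
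This proves (9) for $j=0$ and (10) for $j=0,1$. Moreover, (8) gives $\|g\|^2\ge(1-\varepsilon)^2\|x_0\|^2\ge E_t(x_0)/2$. Using Lemma A.1(ii) again,
$$E_t(x_1)\le\Big(1-\frac1{4\chi^4}\Big)\frac{L^2}{M^2}.$$

*2) Later plans at a fixed time.* Put $\varrho=L/\sqrt{1+2\varepsilon}$. Then
$$\frac{\|x_1\|^2}{\varrho^2}\le\frac{1+2\varepsilon}{1-\varepsilon}\Big(1-\frac1{4\chi^4}\Big)\frac1{M^2}\le\Big(1-\frac1{8\chi^4}\Big)\frac1{M^2}.$$
Proposition 2 applies to $x_1/\varrho$, with initial angle at least $\psi_M$. Rescaling its chain by $\varrho$ gives $x_2,x_3,\dots$, of which only finitely many are nonzero. Since $(1+\varepsilon)\varrho^2<L^2$, inequality (9) is strict for $j\ge1$. For $j\ge2$, either $x_j=0$ or (10) is strict.

*3) Dependence on time.* By continuity, the vectors $x_2,x_3,\dots$ chosen at a time $t_0$ still satisfy (9) and (10), together with $x_0(t)$ and $x_1(t)$, for $t$ near $t_0$. For fixed $t$, these conditions are convex in $(x_2,x_3,\dots)$, because $E_t$ is convex. A smooth, locally finite partition of unity on $[0,\infty)$ therefore combines the local choices into the required plans.

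*4) Protocol.* Every packet contains $q(0)$ and a counter $j$, initially $1$. From $q(0)$, each robot computes the plans by a common rule. Robot $i$ *follows plan $j$* by keeping $y_i(t)$ equal to the $i$th block of $A(t)x_j(t)$. Following plan $0$ means applying $u_i^{\rm ff}$, and needs no packet.

When a robot first receives counter $j$, it interpolates linearly from plan $j-1$ to plan $j$ over a time $T$. It ignores older counters. The pivot raises the counter at the first sampling instant at which all robots have completed this transition.

While the counter equals $j$, we have, under any pattern,
$$x(t)=x_{j-1}(t)+\sum_i\tau_i(t)\,\Pi_i\big(x_j(t)-x_{j-1}(t)\big),\qquad\tau_i(t)\in[0,1].$$
This is a convex combination of mixtures. By (9), $\|e(t)\|\le L(t)$, so the controller is $M$-safe.

Under the nominal pattern, counter $j$ is first sent at $(j-1)R$, and its transition ends at $jR$. Thus $x(kR)=x_k(kR)$, and (10) gives the bound with $C=C_0+2$.

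Finally, $\theta$ is bounded away from zero, so (10) shows that some plan vanishes identically. If each robot receives infinitely many packets, every transition is eventually completed, and this plan is reached. ∎

Late acknowledgments only make the pivot wait longer, so they do not affect safety.

### 5.3 Monotone Contraction

We now return to the requirement of [1]. It is stronger than $1$-safety, but for steady references it has the same cost.

**Corollary 1.** Let Assumption 1 hold and let the reference be steady. For each $k\ge1$, the infimum $\rho_k^\star$ of $\rho_k$ over monotone controllers satisfies
$$\cos_+\!\big((k+\tfrac12)\theta\big)\le\rho_k^\star\le\cos_+\!\big((k-C\ln2\chi)\,\theta\big).$$
The least number $k^\star$ of nominal rounds in which a monotone controller can cancel all small errors satisfies
$$\frac\pi{2\theta}-\frac12\le k^\star\le\frac\pi{2\theta}+C\ln2\chi+1 .$$
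In particular, $k^\star=\frac\pi4\chi+O(\ln2\chi)$, with an absolute implied constant.

*Proof.* The lower bounds follow from Theorem 1 with $M=1$.

For the upper bounds, take the plans of Theorem 2 with $M=1$. They can now be chosen constant in time. Let the robots agree on a plan before executing it. Until time $kR-T$ they apply only the feedforward and record the largest counter received. The pivot raises the counter at the first sampling instant after all robots have received it. During $[kR-T,kR]$, each robot moves its offset at constant speed to the plan it has recorded.

The recorded counters differ by at most one. So $x$ moves along a segment from $x_0$ to a mixture of two consecutive plans. By (9) and convexity, $\|e\|\le\|e(0)\|=\|e(kR-T)\|$ along this segment, and the error is constant before it. The procedure then restarts, ignoring older packets. The controller is therefore monotone. Under the nominal pattern all robots record $k$, and (10) applies.

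The last statement holds because $2/\theta-\cot(\theta/2)$ is bounded on $(0,\pi/2]$. ∎

**Remark 2 (Sampling time and latency).** For large $\chi$, the correction takes about $\frac\pi4\chi\,(T+DT)$ seconds. Latency is thus multiplied by the geometry, and keeping several packets in flight cannot hide it. In the example of Section 2.2, with $10^\circ$ between the cables, every monotone controller needs at least nine rounds.

**Remark 3 (Distributed data).** The staged controller needs the full initial configuration at the pivot. If $M>1$, one may use radial moves alone. They only rescale $y(0)$, so robot $i$ needs just $q_i(0)$, $q_V(0)$ and the counter. For a steady reference and the linearized error, (5) shows that this takes $\lceil\ln\frac M{M-1}/\ln(1+\frac2\chi)\rceil$ rounds, which is again of order $\chi$ for fixed $M$.

## 6 Comparison with Memoryless Controllers

The controllers of [1] apply each correction at once, for one sampling period. We now examine this restriction. In this section the reference is steady, packets arrive immediately or never, and $x$ replaces $e$, which is exact for affine kinematics. A robot that misses a packet applies only the feedforward.

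With fixed gains, one period in which subteam $S$ receives the packet gives
$$x^+=(I+K_S)x,\qquad K_S=\sum_{i\in S}K_i,\qquad\operatorname{range}K_i\subseteq\mathcal X_i .$$
SIKM with gain $\kappa$ corresponds to $K_i=-\kappa T\,\Pi_i$. Suppose $0<\kappa T<2$ and only $S_*$ keeps receiving. Then the unit error $(b-a\cos\theta)/\sin\theta$ converges to $b/\sin\theta$. The error is amplified by $1/\sin\theta$, however small the gain is. Other fixed gains avoid this, but they are slow.

**Proposition 3.** Suppose $\|I+K_S\|\le1$ for all $S$, and let $K=\sum_iK_i$. Then
$$\|(I+K)^kx_*\|\ge1-\sqrt{8k}/\chi .$$
Hence halving the error takes at least $\chi^2/32$ rounds in the worst case.

*Proof.* Let $x_j=(I+K)^jx_*$ and $\bar x=\frac1k\sum_{j<k}x_j$. Then $\|\bar x\|\le1$ and $K\bar x=(x_k-x_*)/k$. The hypothesis gives $\|K_S\bar x\|^2\le-2\langle\bar x,K_S\bar x\rangle$. Adding this for $S_*$ and $S_*^c$,
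$$\|K_{S_*}\bar x\|^2+\|K_{S_*^c}\bar x\|^2\le-2\langle\bar x,K\bar x\rangle\le4/k .$$
Therefore $\|\Sigma_{S_*}(x_k-x_*)\|=k\|K_{S_*}\bar x-K_{S_*^c}\bar x\|\le\sqrt{8k}$. Lemma A.1(iii) gives $\langle x_*,x_k\rangle\ge1-\sqrt{8k}/\chi$. ∎

The linear dependence on $\chi$ can be recovered without buffers or acknowledgments. The robots take turns moving past their own best position, to a point where the error norm is unchanged. This resembles over-relaxation, whose classical acceleration theory requires a consistently ordered matrix [14]. No such structure is needed here.

**Proposition 4.** In the setting of this section, there is a monotone memoryless state feedback, computed at the pivot, that addresses one robot per period and halves any error within $180N^7\chi$ delivered commands.

The proof is given in Appendix B. It establishes existence, and does not provide an efficient way to evaluate the law.

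## 7 Conclusions and Future Work

For square systems whose robots are informed only by packets, we determined the best local contraction compatible with safety under arbitrary packet loss, up to logarithmically many rounds. It follows a cosine law governed by the smallest angle between complementary subteams. This angle can be computed offline along the reference, and it tells a planner how much communication a safe correction needs.

We do not know whether the logarithmic term is necessary. Persistent disturbances and large errors are not covered. Neither are robots that sense the load during an outage, for which the load itself becomes a second communication channel.

## Appendix A. Useful Lemmas

**Lemma A.1.** The following statements hold.

(i) $\max_S\|\Sigma_S\|=\chi$.

(ii) For every $z$, we have $\chi^{-2}\|z\|^2\le\sum_i\|\Pi_iz\|^2\le\chi^2\|z\|^2$ and $\sum_i\|P_iz\|^2\ge\chi^{-2}\|z\|^2$.

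(iii) The orthogonal projection $Q$ onto $\operatorname{span}(a,b)$ maps $\mathcal X_{S_*}$ into $\mathbb Ra$ and $\mathcal X_{S_*^c}$ into $\mathbb Rb$. If $Qz=\alpha a-\beta b$, then $\langle x_*,z\rangle=(\alpha+\beta)\sin(\theta/2)$ and $|\langle x_*,z\rangle|\le\|\Sigma_{S_*}z\|/\chi$.

*Proof.* (i) For $u\in\mathcal X_S$ and $v\in\mathcal X_{S^c}$, we have $2|\langle u,v\rangle|\le(\|u\|^2+\|v\|^2)\cos\theta$. Hence
$$\|u-v\|^2\le\frac{1+\cos\theta}{1-\cos\theta}\|u+v\|^2=\chi^2\|u+v\|^2,$$
with equality for $u=a$ and $v=-b$.

(ii) The average of $\|\Sigma_Sz\|^2$ over all $S$ is $\sum_i\|\Pi_iz\|^2$. Each term lies between $\chi^{-2}\|z\|^2$ and $\chi^2\|z\|^2$, by (i) and $\Sigma_S^2=I$. Also,
$$\|z\|^2=\sum_i\langle P_iz,\Pi_iz\rangle\le\chi\|z\|\Big(\sum_i\|P_iz\|^2\Big)^{1/2}.$$

(iii) By maximality of $\langle a,b\rangle$, a vector of $\mathcal X_{S_*}$ orthogonal to $a$ is also orthogonal to $b$. The symmetric statement holds for $\mathcal X_{S_*^c}$. This proves the first claim. The formula follows from $\langle x_*,a\rangle=-\langle x_*,b\rangle=\sin(\theta/2)$. Finally, $Q\Sigma_{S_*}z=\alpha a+\beta b$ has component $(\alpha+\beta)\cos(\theta/2)$ along $(a+b)/\|a+b\|$. ∎

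**Lemma A.2.** Under Assumption 1, for every $\varepsilon\in(0,1)$ there is $r_0>0$ with the following property. For all $t$, the map $e\mapsto x$ has a local inverse $G_t$ on $\|x\|<r_0$, and $E_t=\|G_t\|^2$ satisfies (8). Moreover, $G_t(x)$ and $\nabla E_t(x)$ are continuously differentiable in $(t,x)$.

*Proof.* Apply the inverse function theorem to $e\mapsto A_q^{-1}(h(q+e)-h(q))$, with the parameter $q$ in the compact set $\mathcal Q$. The inverses exist on a common ball and have uniformly bounded second derivatives. Since $G_t(0)=0$ and $DG_t(0)=I$, we obtain $E_t(0)=0$, $\nabla E_t(0)=0$ and $\nabla^2E_t(x)=2I+O(\|x\|)$, uniformly in $t$. This gives (8). The inverse is $C^2$ in $(q,x)$ and $q^r$ is $C^1$, which gives the stated regularity. ∎

## Appendix B. Proof of Proposition 4

Robot $i$ can apply the reflection $I-2cc^\top$, for any unit vector $c\in\mathcal X_i$, by moving along a chord of the current error sphere. Call $x$ *exposed* if $\max_i\|P_ix\|\ge\|x\|/(8N^{5/2})$. We claim that every unit vector $x$ can be made exposed with at most $2N^2\chi-1$ such reflections.

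Let $c_1,\dots,c_m$, with $m\le N$, be the normalized nonzero components $\Pi_ix$. We work in their span, which has dimension $m$ and contains $x$. Put $H_i=I-2c_ic_i^\top$.

By Lemma A.1(ii), the Gram matrix of the $c_i$ has eigenvalues at least $\chi^{-2}$. So does $\sum_ic_ic_i^\top$ on the span. Choose a unit eigenvector $v$ of this operator with $\langle v,x\rangle\ge m^{-1/2}$. Write its eigenvalue as $\nu^2$, so that $\nu\ge1/\chi$ and $\sum_i\langle c_i,v\rangle^2=\nu^2$.

For a compact convex set $B$ with support function $\sigma_B$, define
$$W(B)=\int\sigma_B(\xi)\,d\xi,\qquad \operatorname{st}(B)=m\int\sigma_B(\xi)\,\xi\,d\xi,$$
using the uniform probability measure on the unit sphere. The Steiner point $\operatorname{st}(B)$ belongs to $B$ and commutes with orthogonal maps [15]. For $B\subseteq B'$, the definitions give
$$\|\operatorname{st}(B')-\operatorname{st}(B)\|\le m\,\big(W(B')-W(B)\big). \tag{11}$$
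We borrow the use of (11) from nested convex body chasing [16].

Let $B_j$ be the convex hull of the images of $x$ under at most $j$ of the reflections $H_i$. The numbers $W(B_j)$ are nondecreasing and lie in $[0,1]$. Hence there is $j\le2m^2/\nu$ with
$$W(B_{j+1})-W(B_j)\le\nu/(2m^2).$$
Let $z=\operatorname{st}(B_j)$. Both $B_j$ and $H_iB_j$ lie in $B_{j+1}$, and they have the same value of $W$. By (11),
$$|\langle c_i,z\rangle|=\tfrac12\|z-H_iz\|\le\nu/(2m).$$
Consequently,
$$\langle v,z\rangle=\nu^{-2}\sum_i\langle c_i,v\rangle\langle c_i,z\rangle\le\frac1{2\sqrt m}.$$

Since $z\in B_j$, some sequence of at most $j$ reflections lowers $\langle v,\cdot\rangle$ by at least $1/(2\sqrt m)$. Applying $H_i$ at a point $x'$ changes this quantity by at most $2\nu|\langle c_i,x'\rangle|$. Thus some point $x'$, reached after at most $j-1$ reflections, satisfies
$$\max_i|\langle c_i,x'\rangle|\ge\frac1{4\sqrt m\,\nu j}\ge\frac1{8m^{5/2}} .$$
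This point is exposed, and $j\le2N^2\chi$. The claim follows.

The feedback is now defined as follows. At an exposed point, it commands a robot maximizing $\|P_ix\|$ to subtract $P_ix$. At any other point, it commands the first reflection of a shortest sequence leading to an exposed point.

A lost command leaves $x$ unchanged, and a delivered one keeps $x$ within the current error ball. The law is therefore monotone. Every $2N^2\chi$ delivered commands multiply $\|x\|^2$ by at most $1-1/(64N^5)$. After $90N^5$ such cycles, the norm has been halved. ∎
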